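\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{center}
{\Large Doubly robust tests of exposure effects beyond ultra-sparsity:\\[1ex] the exact detection boundary}\\[2ex]
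Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
With $n$ observations and $p$ covariates, doubly robust tests of an exposure effect are known to be uniformly valid when a correct working model has $s=o(\sqrt n/\log p)$ non-zero coefficients. For larger $s$, validity generally costs power, and earlier results give only the order of magnitude of this cost. We determine its constant. We construct a test that is uniformly valid for a given $s$, however large, when either the exposure model or the outcome model is correct. The other model may be arbitrarily wrong, and validity needs no convergence rates. Power is studied at sparse alternatives with Gaussian errors and Gaussian covariates, whose covariance is unknown and need only have bounded spectrum. It is governed by $\kappa_n=s\rho/\sqrt n$, where $\rho=\frac12\log(p/s^2)$ for $s^2<p<s^4$ and $\rho=(\sqrt{\log p}-\sqrt{\log s})^2$ for $p\ge s^4$. When $\kappa_n\to\infty$, our test detects standardized effects above $(1+\epsilon)\kappa_n$, and no valid test detects those below $(1-\epsilon)\kappa_n$. When $\kappa_n$ has a finite limit, we obtain the exact local power envelope at alternatives with constant propensity score, and explicit bounds at the others.
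\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies of an outcome $Y$, a binary exposure $A$ and covariates $L\in\mathbb R^p$, and wish to test whether $A$ affects $Y$. When $p$ is large, one usually fits sparse working models for $E(A|L)$ and $E(Y|L)$ and examines the covariance of the two residuals. \citet{dukes} showed that, with suitable penalized estimators, this score statistic is uniformly asymptotically normal under the null if either model is correct. Their Theorem 2 requires both estimators to converge rapidly to limits with $o\{\sqrt n/\log(p\vee n)\}$ non-zero entries. This condition is known as \textit{ultra-sparsity}.

Later work has removed the conditions on the second model. \citet{zhu} and \citet{shah} gave tests that need only one sparse model. For treatment effects, the results of \citet{smucler}, \citet{bradic} and \citet{wang} led to the estimator of \citet{liu}, which is asymptotically normal when either nuisance model is ultra-sparse and the other is arbitrary. Ultra-sparsity of one model cannot be dropped for free. In Gaussian linear models, \citet{cai} showed that validity over all $s$-sparse nuisance parameters limits the accuracy to order $n^{-1/2}+s\log p/n$, even where the true parameter is much sparser. \citet{xie} extend this theory to general linear functionals. These results identify rates, up to constants or logarithms. They do not say how much power remains when $s$ is a multiple of $\sqrt n/\log p$, or which effects can be detected when $s$ is larger. To our knowledge these questions have been open even for correctly specified linear models.

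In this work, we give a test that is uniformly doubly robust at any prescribed sparsity $s$. Under ultra-sparsity and regularity conditions it is asymptotically equivalent to the test of \citet{dukes}. Beyond ultra-sparsity, we find the smallest effect that it detects, including the constant, and prove that no valid test detects a smaller one.

Several ingredients come from earlier work. Maximizing over a confidence set for a nuisance parameter is due to \citet{berger}, and our critical value is that of bias-aware inference \citep{armstrong}. The function $\rho$ is the sparse detection boundary of \citet{ingster} and \citet{donoho}; see \citet{hall}, \citet{itv} and \citet{arias} for correlated noise and for global tests in regression. Detection limits were linked to honest sparse inference by \citet{nickl}. Our lower bound hides confounders at random locations, as in \citet{cai}. Working with small neighborhoods in a graph of strong correlations is an idea of \citet{jin}. The main new step is a screening rule that turns a detection statistic into a sharp bound on the residual confounding.

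Section \ref{sec:mot} states the problem and explains the origin of the constant. Section \ref{sec:test} presents the test and its validity, and Section \ref{sec:power} its power and optimality. Limitations are collected in Section \ref{sec:disc}. All proofs are in Appendix A.

\section{Motivation}\label{sec:mot}

The null hypothesis is
\[H_0:\quad Y\indep A\,|\,L.\]
The first entry of $L$ equals 1, and $\Sigma=E(LL^T)$. The working models are
\[\cA:\ E(A|L)=\pi(L;\gamma)=\expit(\gamma^TL),\qquad \cB:\ E(Y|L)=m(L;\beta),\]
where $m(L;\beta)$ is a known continuous function of $\beta^TL$. Fix a constant $C_0$ and a sparsity bound $s=s_n$. Among laws that obey $H_0$ and for which $\Sigma$ has largest eigenvalue at most $C_0$, define
\begin{align*}
\cP_\cA&=\{\cA\text{ holds with }|\supp(\gamma)|\le s\},\\
\cP_\cB&=\{\cB\text{ holds with }|\supp(\beta)|\le s,\text{ and }E[\{Y-m(L;\beta)\}^4|L]\le C_0\}.
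\end{align*}
The union model is $\cP^*=\cP_\cA\cup\cP_\cB$. Fix $\alpha\in(0,1/2)$. A sequence of tests is \textit{uniformly valid} over a class if its largest rejection probability over that class has upper limit at most $\alpha$.

The following informal calculation motivates our proposal. Take orthonormal covariates and constant residual variances. Let $Z_j$ and $Z_j'$ be the standardized scores of covariate $j$ in the two models. Omitting a set $S$ of weak confounders shifts the test statistic by about $n^{-1/2}\sum_{j\in S}Z_jZ_j'$. This is at most $n^{-1/2}\sum_{j\in S}V_j^2/2$, where $V_j=(Z_j+Z_j')/\sqrt2$. Maximizing over all $S$ of size $s$ gives about $s\log(p/s)/\sqrt n$, even when the $V_j$ are pure noise.

That allowance is too large, because the true $S$ is fixed before the data are drawn. Many $V_j$ with $j\in S$ can be large only if their means are large. Such means can be detected, without locating them, once they exceed $\sqrt{2\rho}$, where
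\begin{equation}\label{rho}
\rho=\rho(p,s)=\begin{cases}0,&p\le s^2,\\ \frac12\log(p/s^2),&s^2<p<s^4,\\ (\sqrt{\log p}-\sqrt{\log s})^2,&p\ge s^4.\end{cases}
\end{equation}
If nothing is detected, we may discard every $S$ on which many $|V_j|$ exceed $\sqrt{2\rho}$. The allowance then falls to
\begin{equation}\label{kappa}
\kappa_n=s\rho/\sqrt n .
\end{equation}
To make this rigorous, the detection step must be valid without knowledge of the law of the data, and the bound must stay sharp when the covariates are correlated.

\section{A uniformly valid test at any level of sparsity}\label{sec:test}

\subsection{Proposal}

Write $\ell=\log n$. Set aside two pilot samples $I_1$ and $I_2$, each of size $n_0$, where $n/\ell\le n_0=o(n)$. The remaining $N=n-2n_0$ observations form the main sample. Sums and products over $i$, and the average $\EN$, refer to the main sample.

Let $\hat\gamma$ and $\hat\beta$ be any estimators computed from $I_1$. Put
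\[\hat\pi=\pi(L;\hat\gamma),\quad \hat m=m(L;\hat\beta),\quad \hat w=\hat\pi(1-\hat\pi),\quad a=A-\hat\pi,\quad y=Y-\hat m.\]
We use the usual score statistic, with a vanishing addition to its variance:
\[T_n=\frac{\sum_ia_iy_i}{\sqrt{N\hat v}},\qquad \hat v=\EN(a^2y^2)+n^{-1/4}(1+\EN y^4)^{1/2}.\]

To bound its bias, we form a confidence set for each nuisance parameter. Let $\hat S=\{1\}\cup\supp(\hat\gamma)\cup\supp(\hat\beta)$ and $k=s+|\hat S|$. We identify a function of one observation with its vector of values in the main sample. Let $\Pi_\theta$ be the orthogonal projection of $\mathbb R^N$ on the span of the covariates in $\supp(\theta)\cup\hat S$. Let $\Theta$ be the set of $\theta\in\mathbb R^p$ whose support is \textit{admissible}, as defined in Section \ref{sec:screen}. For a sequence $\omega_n\to\infty$, let $\cC_\cA$ consist of the $\theta\in\Theta$ with
\begin{equation}\label{CA}
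\|\Pi_\theta\{A-\pi(L;\theta)\}\|^2\le k\sqrt\ell,\qquad
\Big|\sum_i\{A_i-\pi(L_i;\theta)\}y_i/\hat w_i\Big|\le\omega_n\|y/\hat w\|,
\end{equation}
and let $\cC_\cB$ consist of the $\theta\in\Theta$ with
\begin{equation}\label{CB}
\|\Pi_\theta\{Y-m(L;\theta)\}\|^2\le k\sqrt\ell,\qquad
\|\Pi_\theta[\hat w\{Y-m(L;\theta)\}]\|^2\le k\sqrt\ell .
\end{equation}
With $\sup\emptyset=0$, the bias allowance is
\[\hat b=\frac1{\sqrt{N\hat v}}\max\Big[\sup_{\theta\in\cC_\cA}\Big|\sum_i\{\pi(L_i;\theta)-\hat\pi_i\}y_i\Big|,\ \sup_{\theta\in\cC_\cB}\Big|\sum_i\{m(L_i;\theta)-\hat m_i\}a_i\Big|\Big].\]
Let $c_\alpha(b)$ be the $1-\alpha$ quantile of $|Z+b|$, where $Z$ is standard normal. We reject $H_0$ when
\begin{equation}\label{test}
|T_n|>c_\alpha(\hat b).
\end{equation}

\subsection{Screening the supports}\label{sec:screen}

Set
\[\nu=\sqrt{2\rho},\qquad \Delta=\ell^{2/5},\qquad \lambda=\nu+\Delta,\qquad t=\lceil\exp(\ell^{3/4})\rceil .\]
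Join two covariates by an edge when the $I_1$-average of their product exceeds $1/\log\ell$ in absolute value. Let $\cN_j$ be the set of indices within graph distance $\lfloor\sqrt{\log\ell}\rfloor$ of $j$, including $j$. For a function $f$, let $\hat\sigma_f^2$ be the $I_1$-average of $f^2$, replaced by 1 if it is zero. Carry out the steps below for each of the four functions
\begin{equation}\label{U}
U=(a/\hat\sigma_a\pm f/\hat\sigma_f)/\sqrt2,\qquad f\in\{y,\hat wy\}.
\end{equation}
\begin{enumerate}
\item Let $G_j=U1\{|U|\vee\|L\|_\infty\le\ell\}L_{\cN_j}$, and let $\hat\Gamma_j$ be its sample covariance matrix in $I_2$. Stop if some $|\cN_j|$ exceeds $\ell^{1/4}$ or some $\hat\Gamma_j$ has an eigenvalue below $1/\ell$.
\item Put $X_j=\hat\Gamma_j^{-1/2}G_j$, with value $X_{ij}$ at observation $i$, and compute
\[V_j=\frac1{\sqrt N}\sum_iX_{ij},\qquad M_j=\int\prod_i\Big(1+\frac{\lambda u^TX_{ij}}{\sqrt N}\Big)du .\]
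Here $du$ is the uniform probability on the unit sphere of $\mathbb R^{\cN_j}$.
\item If $p\ge s^4$, stop when more than $t$ indices have $\|V_j\|^2>2\log p$. If $p<s^4$, stop when the sum of the $p-t$ smallest $M_j$ exceeds $p+t\sqrt p\,e^{\lambda^2/2}$.
\item If the procedure has not stopped, flag every $j$ with $\|V_j\|>\nu+4\Delta$.
\end{enumerate}
A set is admissible if it has at most $s$ elements, of which at most $s/\sqrt\ell$ have been flagged. The product form of $M_j$ ensures that $EM_j\ge1$ under every law. Step 3 can therefore be calibrated without approximating any tail probability.

\subsection{Asymptotic properties}

\begin{theorem}\label{thm1}
Suppose that, for a constant $c_0>0$,
\begin{enumerate}[label=(\roman*)]
\item $n^{1/4}\le s\le p\le n^{1/c_0}$.\label{c1}
\end{enumerate}
Then, for arbitrary estimators $\hat\gamma$ and $\hat\beta$,
\[\limsup_{n\to\infty}\sup_{P\in\cP^*}\PP_P\{|T_n|>c_\alpha(\hat b)\}\le\alpha .\]
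If screening is omitted, so that nothing is flagged, the conclusion holds for all $s$ and $p$, and with the bound on $\Sigma$ removed from the definition of $\cP^*$.
\end{theorem}

\begin{remark}
Compared with Theorem 2 of \citet{dukes}, this needs no ultra-sparsity, no sparse limit for the misspecified model, no convergence rates and no positivity. Such a guarantee is useful only if the test has power. The next result shows that the allowance vanishes in the regime that they studied, including under misspecification.
\end{remark}

\begin{prop}\label{prop1}
Let $m(L;\beta)=\beta^TL$ and suppose that Assumption \ref{as1} in Appendix A holds, so that $\hat\gamma$ and $\hat\beta$ converge to the bias-reduced limits $\gamma_n$ and $\beta_n$. Put $\varphi=\{A-\pi(L;\gamma_n)\}(Y-\beta_n^TL)$. If $s\log(p\vee n)/n_0=o(n^{-1/2})$ and $E\varphi=O(n^{-1/2})$, then, with or without screening,
\[\hat b=o_P(1),\qquad T_n=\sqrt N\,\EN\varphi/(E\varphi^2)^{1/2}+o_P(1).\]
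In particular, under $H_0$ with either model correct, $T_n$ is asymptotically standard normal and the rejection probability tends to $\alpha$.
\end{prop}

Whenever $s\log(p\vee n)=o(\sqrt n)$, the condition on $n_0$ is met by letting $n_0/n$ tend to zero slowly.

\section{Power when ultra-sparsity fails}\label{sec:power}

\subsection{The alternatives}

From now on $m(L;\beta)=\beta^TL$. As in \citet{cai} and \citet{xie}, we require validity at sparsity $s$ and evaluate power at sparser laws. Let $P_\psi$ be the law under which $L$, apart from its intercept, is centered Gaussian, and
\begin{equation}\label{alt}
E(A|L)=\pi(L;\gamma_0),\qquad Y=\psi\{A-\pi(L;\gamma_0)\}+\beta_0^TL+\sigma\varepsilon_0,
\end{equation}
with $\varepsilon_0$ standard normal and independent of $(A,L)$. Thus $\psi$ is the conditional effect of the exposure.

The constants $\sigma>0$ and $\Lambda\ge1$ are fixed, while $\Sigma$, $\gamma_0$ and $\beta_0$ may change with $n$. We require that the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$, that $\|\gamma_0\|\le\Lambda$, and that $S_0=\{1\}\cup\supp(\gamma_0)\cup\supp(\beta_0)$ has at most $\exp(\sqrt\ell)$ elements. No sparsity or decay is imposed on $\Sigma$ or its inverse, and the test knows none of these parameters. With $w=\var(A|L)$ and $\bar w=Ew$, define
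\[h=\sqrt{n\bar w}\,\psi/\sigma,\qquad \chi_n=(Ew^2)^{1/2}/\bar w\ \ge1 .\]
The score test with known nuisance parameters has limiting power $\PP\{|Z+h|>c_\alpha(0)\}$.

\subsection{Asymptotic properties}

\begin{theorem}\label{thm2}
Suppose that condition \ref{c1} and Assumption \ref{as2} in Appendix A hold, and that
\begin{enumerate}[label=(\roman*),start=2]
\item $s\le n^{1-c_0}$, and either $p\ge s^{2+c_0}$ or $s\log n=O(\sqrt n)$.\label{c2}
\end{enumerate}
Then the test (\ref{test}) has the following properties under $P_\psi$.
\begin{enumerate}[label=(\alph*)]
\item Let $\kappa_n\to\infty$ and choose $\omega_n=o(\kappa_n)$. If $\psi\to0$ and $|h|\ge(1+\epsilon)\kappa_n$ for a fixed $\epsilon>0$, the power tends to 1.
\item If $\kappa_n\to\kappa<\infty$, $\chi_n\to\chi$ and $h$ is fixed, the lower limit of the power is at least $\PP\{|Z+h|>c_\alpha(\chi\kappa)\}$.
\end{enumerate}
\end{theorem}

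Assumption \ref{as2} concerns only the pilot estimators. It is satisfied by the Lasso after thresholding.

\begin{theorem}\label{thm3}
Suppose that \ref{c1} and \ref{c2} hold and that $C_0\ge3(\Lambda\vee\sigma^4)$. Consider any sequence of tests that is uniformly valid over $\cP_\cB$.
\begin{enumerate}[label=(\alph*)]
\item If $\liminf\kappa_n>0$ and $|h|\le(1-\epsilon)\kappa_n$ for a fixed $\epsilon>0$, the power at $P_\psi$ has upper limit at most $\alpha$.
\item If $\kappa_n\to\kappa<\infty$ and $h$ is fixed, the average of the powers at $P_\psi$ and $P_{-\psi}$ has upper limit at most $\PP\{|Z+h|>c_\alpha(\kappa\wedge|h|)\}$.
\end{enumerate}
When $\pi(L;\gamma_0)$ is constant, validity over $\cP_\cA\cap\cP_\cB$ suffices for both conclusions.
\end{theorem}

Since $\cP_\cB\subset\cP^*$, the three theorems combine as follows.

\begin{corollary}
Suppose that the conditions of Theorems \ref{thm2} and \ref{thm3} hold. If $\kappa_n\to\infty$, the detection boundary for uniformly doubly robust tests is
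\[|\psi|=\{1+o(1)\}\,\frac{\sigma}{\sqrt{\bar w}}\,\frac{s\,\rho(p,s)}{n}.\]
If $\kappa_n\to\kappa<\infty$ and $\chi_n\to1$, their two-sided local power envelope is $\alpha$ for $|h|\le\kappa$, and $\PP\{|Z+h|>c_\alpha(\kappa)\}$ for $|h|\ge\kappa$. The test (\ref{test}) attains the boundary, and attains the envelope at every $|h|\ge\kappa$.
\end{corollary}

\begin{remark}
Let $s\sim K\sqrt n/\log n$ and $p=n^r$ with $r\ge1$. Then
\[\kappa=K(r-1)/2\quad(1\le r\le2),\qquad \kappa=K(\sqrt r-1/\sqrt2)^2\quad(r\ge2).\]
At $r=1$ no power is lost, whatever the value of $K$. At $r=2$, the allowance $s\log(p/s)/\sqrt n$ from Section \ref{sec:mot} is three times the optimal one.
\end{remark}

\begin{remark}
Double robustness does not move the detection boundary, even by a constant factor. An analyst who knows that the outcome model is correct faces the same boundary. At alternatives with constant propensity score, knowing that both models are correct and $s$-sparse improves neither the boundary nor the envelope.
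\end{remark}

\section{Discussion}\label{sec:disc}

We have shown that a doubly robust test remains available when ultra-sparsity fails, and that the unavoidable loss is a shift of $s\rho/\sqrt n$ standard errors. The results have several limitations. The bound $s$ must be supplied; Theorem \ref{thm3} shows that its cost cannot be avoided by adapting to the data. The test sets aside a vanishing fraction of the sample. Computing $\hat b$ involves a search over supports, and the tuning sequences were chosen for the proofs. We therefore offer the test as a theoretical benchmark and make no claim about its finite-sample performance.

Validity is proved over the whole union model, but the sharp constants are proved only at the alternatives (\ref{alt}) and for polynomially growing $p$. Finally, when $0<\kappa<\infty$ and $\chi>1$, our two power bounds differ, one having $\chi\kappa$ where the other has $\kappa$. We have not determined the envelope in that case. This gap is absent from the detection boundary.

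\appendix
\numberwithin{equation}{section}
\section{Appendix A}

We argue along an arbitrary sequence of laws, which gives uniformity. We write `whp' for `with probability tending to one', and take $n$ large. The letters $c$ and $C$ denote positive constants, $\|\cdot\|$ is the Euclidean or operator norm, and $\bar\Phi=1-\Phi$. Once the pilot samples are fixed, expectations are conditional on them. We use Schur's inequality: if $\Xi$ is positive semidefinite with diagonal entries at most $v$, its entrywise powers satisfy $\|\Xi^{\circ r}\|\le v^{r-1}\|\Xi\|$.

\subsection{Auxiliary results on screening}

In this subsection we assume only \ref{c1} and $\|\Sigma\|\le C$. Fix one function $U$, condition on the pilot samples, and suppose that screening did not stop at step 1. Then $\|X_j\|\le\ell^3$. As $\lambda=O(\sqrt\ell)$, all factors in $M_j$ are positive. The entries of $G_j$ are bounded by $\ell^2$. By Hoeffding's inequality and a union bound, we may thus discard a pilot event of vanishing probability and assume
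\[\max_j\|\cov(X_j)-I\|\le n^{-1/3}.\]
Likewise, whp all the main-sample covariance matrices of the $X_j$ have norm at most $1+2n^{-1/3}$. Put $\mu_j=EV_j$.

For unit vectors $u_j\in\mathbb R^{\cN_j}$ and $x\in\mathbb R^p$, we have $|\sum_jx_ju_j^TX_j|\le\ell|z^TL|$ with $z=\sum_jx_j\hat\Gamma_j^{-1/2}u_j$, each term being extended by zeros. Every index lies in at most $\ell^{1/4}$ of the $\cN_j$, so $\|z\|^2\le\ell^{5/4}\|x\|^2$. Hence
\begin{equation}\label{frame}
\|\cov\{(u_j^TX_j)_{j\le p}\}\|\le C\ell^{13/4}.
\end{equation}

\begin{lemma}\label{lem1}
We have $1\le EM_j\le\cosh(\lambda\|\mu_j\|)$. The covariance matrix of the variables $\tilde M_j=M_j/EM_j$ has norm at most $2\ell^4e^{\lambda^2}$.
\end{lemma}

\begin{proof}
By independence, $EM_j=\int(1+\lambda u^T\mu_j/N)^Ndu$. Jensen's inequality gives the lower bound. The upper bound follows from $1+x\le e^x$ and the symmetry of $du$.

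The variable $\tilde M_j$ is an average, over a non-random probability distribution for $u_j$, of the products
\[\prod_i(1+\lambda\xi_{ij}/\sqrt N),\qquad \xi_{ij}=\frac{u_j^T(X_{ij}-EX_j)}{1+\lambda u_j^T\mu_j/N}.\]
By convexity of the variance, it suffices to bound the covariance matrix of these products for fixed $u_1,\dots,u_p$. The denominators are $1+O(\ell^4/\sqrt N)$. By (\ref{frame}), the covariance matrix $\Xi$ of $(\xi_{ij})_{j\le p}$ has norm at most $\ell^4$. Its diagonal is at most $v=1+2n^{-1/3}$. The products have covariance matrix $\sum_{r\ge1}\binom Nr(\lambda^2/N)^r\Xi^{\circ r}$. By Schur's inequality, its norm is at most $\ell^4e^{\lambda^2v}\le2\ell^4e^{\lambda^2}$.
\end{proof}

\begin{lemma}\label{lem2}
Any non-random set $S$ with $|S|\le s$ is admissible whp.
\end{lemma}

\begin{proof}
We show that whp each $U$ flags at most $s/(4\sqrt\ell)$ members of $S$. Let
\[H=\{j\in S:\|\mu_j\|>\nu+3\Delta\}.\]
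An index in $S\setminus H$ is flagged only if $\|V_j-\mu_j\|>\Delta$, which has probability at most $2\ell^{1/4}/\Delta^2=o(\ell^{-1/2})$. By Markov's inequality, whp at most $s/(8\sqrt\ell)$ such indices are flagged. It remains to show that screening stops at step 3 whp if $|H|>s/(8\sqrt\ell)$.

\medskip\noindent\textbf{Step 1.}
Let $|x|\le\sqrt{2\log s}-\Delta$ and $K=|H|\bar\Phi(x)$. Then
\begin{equation}\label{logK}
\log K\ge\log s-x^2/2-O(\log\ell)\ge c\ell^{9/10},
\end{equation}
so $K/t\to\infty$. We claim that whp
\begin{equation}\label{count}
\#\{j\in H:\|V_j\|\ge\nu+3\Delta+x-2\}\ge K/12 .
\end{equation}
For $j\in H$, let $Z_j$ be $\mu_j^T(V_j-\mu_j)/\|\mu_j\|$, rescaled to have variance one. It suffices to find $K/12$ indices with $Z_j>x-1$. Let $Z^*$ be a centered Gaussian vector with the same covariance matrix, whose norm is at most $\ell^4$ by (\ref{frame}). The count $\#\{j:Z_j^*>x\}$ has mean $K$. Expanding the indicator in Hermite polynomials and using Schur's inequality shows that its variance is at most $\ell^4K$. So this count exceeds $K/2$ whp.

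We transfer this to $(Z_j)$ by Lindeberg's replacement method with a smooth maximum; compare \citet{cck}. Put $\phi(z)=\expit\{\ell^2(z-x)\}$ and $F(z)=\log\sum_{j\in H}\phi(z_j)$. Then $F(Z^*)\ge\log(K/4)$ whp. Let $g$ be a translate of a fixed smooth step function, rising from 0 at $\log(K/4)-1$ to 1 at $\log(K/4)$. Since $|\phi^{(r)}|\le\ell^{2r}\phi$ for $r\le3$, the absolute third partial derivatives of $g\circ F$ sum to at most $C\ell^6$. Replacing the $N$ summands one at a time by Gaussian ones changes the expectation of $g\circ F$ by $O(\ell^6\ell^9/\sqrt N)=o(1)$ in total. Thus $\sum_j\phi(Z_j)\ge K/(4e)$ whp. Indices with $Z_j\le x-1$ contribute at most $pe^{-\ell^2}=o(1)$ to this sum, and (\ref{count}) follows.

\medskip\noindent\textbf{Step 2.}
Suppose that $p\ge s^4$, and take $x=\sqrt{2\log s}-\Delta$. Since $\nu=\sqrt{2\log p}-\sqrt{2\log s}$, (\ref{count}) gives more than $t$ indices with $\|V_j\|^2>2\log p$. Screening stops.

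\medskip\noindent\textbf{Step 3.}
Suppose that $p<s^4$. Then $\nu\le\sqrt{2\log s}$, and we may take $x=\nu-\Delta$. The indices counted in (\ref{count}) have $\|V_j\|\ge2\lambda-2$. For such $j$, restrict the integral defining $M_j$ to the cap $u^TV_j\ge(1-1/\ell)\|V_j\|$. Its measure is at least $(3\sqrt\ell)^{-|\cN_j|}\ge e^{-\sqrt\ell}$. Use $\log(1+z)\ge z-z^2/2-|z|^3$ for $|z|\le1/2$, together with
\[\EN(u^TX_j)^2\le1+2n^{-1/3}+\|V_j\|^2/N,\qquad \|V_j\|\le\ell^3\sqrt N .\]
This gives
\[\log M_j\ge(1-2/\ell)\lambda\|V_j\|-\lambda^2/2-O(\sqrt\ell)\ge3\lambda^2/2-O(\sqrt\ell).\]
By (\ref{logK}) and $|x|\le\lambda$, whp every set $D$ of $t$ indices satisfies
\[\sum_{j\in H\setminus D}M_j\ge s\exp\{\lambda^2-O(\sqrt\ell)\}.\]
For the other indices, $M_j\ge\tilde M_j$ and the Cauchy--Schwarz inequality give
\[\sum_{j\notin H\cup D}M_j\ge p-s-t-\Big|\sum_{j\notin H}(\tilde M_j-1)\Big|-\Big\{t\sum_j(\tilde M_j-1)^2\Big\}^{1/2}.\]
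By Lemma \ref{lem1}, whp the right side is at least $p-s-t\sqrt p\,e^{\lambda^2/2}$. Finally, $\sqrt p\le se^{\nu^2/2}$ and $\nu^2\le\lambda^2-\Delta^2$, so
\[s+2t\sqrt p\,e^{\lambda^2/2}\le3ts\exp(\lambda^2-\Delta^2/2).\]
This is smaller than the contribution of $H\setminus D$, because $\Delta^2=\ell^{4/5}$ dominates both $\log t$ and $\sqrt\ell$. Screening again stops.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

\begin{proof}
Under $\cP_\cA$, put $(e,R)=(a,y)$ and $\varepsilon=A-E(A|L)$. Under $\cP_\cB$, put $(e,R)=(y,a)$ and $\varepsilon=Y-E(Y|L)$. In either case $D=e-\varepsilon$ is a function of $L$. Except when invoking Lemma \ref{lem2}, we condition on the pilot samples and on all $(L_i,R_i)$. By $H_0$, the $\varepsilon_i$ are then independent and centered, with bounded fourth moments. Write
\[\sqrt{\hat v}\,T_n=B+\xi,\qquad B=\sqrt N\,\EN(DR),\qquad \xi=\sqrt N\,\EN(\varepsilon R).\]
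Here $B$ is fixed. Let $v=\var(\xi)$ and $K^4=1\vee\EN R^4$.

\medskip\noindent\textbf{Step 1.}
At the true parameter, $\Pi_\theta$ is a fixed projection of rank at most $k$. The squared norms in (\ref{CA}) or (\ref{CB}), whichever belongs to the correct model, therefore have expectation at most $Ck$. Under $\cP_\cA$, the second inequality in (\ref{CA}) fails with probability at most $\omega_n^{-2}$. The true support is admissible whp by Lemma \ref{lem2}, or trivially if screening is omitted. This is the only use of \ref{c1} and of the bound on $\Sigma$. So whp the true parameter lies in its confidence set, and $\sqrt{\hat v}\,\hat b\ge|B|$.

\medskip\noindent\textbf{Step 2.}
Chebyshev's inequality gives $\EN(\varepsilon^2R^2)=v+O_P(K^2/\sqrt N)$. Also, with $0/0=0$,
\[\EN\{(2\varepsilon D+D^2)R^2\}\ge-\{\EN(\varepsilon DR^2)\}^2/\EN(D^2R^2),\]
and the last ratio has expectation at most $C\max_iR_i^2/N\le CK^2/\sqrt N$. Since $\hat v\ge\EN(e^2R^2)+n^{-1/4}K^2$, we have $\hat v\ge v$ whp.

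\medskip\noindent\textbf{Step 3.}
The $1-\alpha$ quantile of $|b+\tau Z|$ is $q(b,\tau)=\tau c_\alpha(b/\tau)$. For $b\ge0$ it is at least $b+\tau\Phi^{-1}(1-\alpha)>b$, and it is non-decreasing in both arguments. Work on the events of Steps 1 and 2. If $v\ge n^{-3/10}K^2$, rejection implies $|B+\xi|>q(|B|,\sqrt v)$. By the Berry--Esseen theorem, the probability of this is at most
\[\alpha+CK^3/(\sqrt N v^{3/2})=\alpha+O(n^{-1/20}).\]
If $v<n^{-3/10}K^2$, rejection implies $|\xi|>\Phi^{-1}(1-\alpha)n^{-1/8}K$. By Chebyshev's inequality, this has probability $O(n^{-1/20})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop1}}

\begin{assumption}\label{as1}
(Bias-reduced estimators) We have $\|L\|_\infty\le C$, and the eigenvalues of $\Sigma$ lie in $[1/C,C]$. There are $s$-sparse $\gamma_n$ and $\beta_n$ such that, with $\pi_n=\pi(L;\gamma_n)$,
\[E\{L(A-\pi_n)\}=0,\qquad E\{\pi_n(1-\pi_n)L(Y-\beta_n^TL)\}=0,\]
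and $|\gamma_n^TL|\le C$, $E\{(Y-\beta_n^TL)^4|L\}\le C$ and $E\varphi^2\ge1/C$. Moreover, $|\hat S|=O_P(s)$ and $\|\hat\gamma-\gamma_n\|+\|\hat\beta-\beta_n\|=O_P(r_n)$, where $r_n^2=s\log(p\vee n)/n_0$.
\end{assumption}

The two equations are the population versions of the estimating equations of \citet{dukes}. Their solutions are unique, so they return the true parameter of a correctly specified model.

\begin{proof}
Since $r_n^2=o(n^{-1/2})$, we have $sr_n^2\to0$. The fitted linear predictors thus converge uniformly in $L$, and $\hat w\ge c$ whp. If $Ef^2\le C$, symmetrization and the sub-Gaussian maximal inequality show that the largest absolute entry of $(\EN-E)(fLL^T)$ is $O_P[\{\log(p\vee n)/n\}^{1/2}]$. Uniformly over $|S|\le k$, it follows that $\EN(fL_SL_S^T)$ is within $o_P(1)$ of its mean for $f\in\{1,\hat w,|y|\}$. The population equations give $\|E(La)\|+\|E(L\hat wy)\|=O_P(r_n)$, so also
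\[\|\EN(L_Sa)\|+\|\EN(L_S\hat wy)\|=O_P(r_n).\]

For $\theta\in\cC_\cB$, put $\delta=\theta-\hat\beta$ and $S=\supp(\theta)\cup\hat S$. The second inequality in (\ref{CB}) gives $\|\EN(\hat wL_SL^T\delta)\|=O_P(r_n)$. Hence $\|\delta\|=O_P(r_n)$ and $\EN(a\,\delta^TL)=O_P(r_n^2)$.

For $\theta\in\cC_\cA$, put $\delta=\theta-\hat\gamma$ and $u=\delta/\|\delta\|$. The function $x\mapsto\EN[u^TL\{\pi(L;\hat\gamma+xu)-\hat\pi\}]$ is non-decreasing, and is at least $cx$ on $[0,k^{-1/2}]$. By (\ref{CA}) it is $O_P(r_n)$ at $x=\|\delta\|$. Hence $\|\delta\|=O_P(r_n)$, and
\[|\EN[\{\pi(L;\theta)-\hat\pi\}y]|\le|\delta^T\EN(L\hat wy)|+\EN\{(\delta^TL)^2|y|\}=O_P(r_n^2).\]
All these bounds are uniform in $\theta$.

A Taylor expansion, whose first-order terms vanish by the population equations, gives $E(ay-\varphi)=O_P(r_n^2)$. Moreover $E(ay-\varphi)^2=o_P(1)$ and $\hat v=E\varphi^2+o_P(1)$. This proves the expansion of $T_n$, and $\hat b=O_P(\sqrt n\,r_n^2)=o_P(1)$. Under $H_0$ with either model correct, $E\varphi=0$ and Lyapunov's theorem applies.
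\end{proof}

\subsection{An auxiliary result on correlated covariates}

The next lemma shows that many weak correlations cannot combine to increase the bias at first order.

\begin{lemma}\label{lem3}
Let $W\sim N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$ and $\log p=O(\ell)$. Take a non-random graph on $\{1,\dots,p\}$ such that $|\Sigma_{ij}|\le\eta_n\to0$ for distinct non-adjacent $i$ and $j$. Suppose that its balls $\cN_j$ of radius $R_n\to\infty$ have at most $\ell^{1/4}$ elements. Put $Q(S)=W_S^T\Sigma_{SS}^{-1}W_S$. If $k\to\infty$ then, uniformly over $|S|\le k$,
\[Q(S)\le\sum_{j\in S}Q(\cN_j)+o_P(k\ell).\]
\end{lemma}

\begin{proof}
Divide $W$ by $\sqrt\ell$ and fix $\epsilon\in(0,1)$. It suffices to prove the inequality whp with remainder $C\epsilon k$, where constants do not depend on $\epsilon$. For a non-random family $\mathcal F$ of sets of size at most $d$, the $\chi^2$ tail bound gives, whp,
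\begin{equation}\label{scan}
\max_{F\in\mathcal F}\|W_F\|^2\le3\Lambda(d+\log|\mathcal F|+\ell)/\ell .
\end{equation}
In particular, $\|W_S\|^2\le Ck$ for all $|S|\le k$, and $\|W_{\cN_j}\|^2\le C$ for all $j$.

\medskip\noindent\textbf{Step 1.}
Let $T_0=\{j:|W_j|>\epsilon\}$, and let $T_r$ be the set of vertices within distance $r$ of $T_0$. Each $\cN_j$ contains at most $K=\lceil C/\epsilon^2\rceil$ points of $T_0$. For $r\le\lceil\epsilon^{-2}\rceil$, every connected component $B$ of $T_r$ satisfies
\begin{equation}\label{comp}
B\subset\cN_j\quad\text{for all }j\in B.
\end{equation}
Otherwise $B$ would contain vertices at distances $0,2r+1,\dots,K(2r+1)$ from $j$. Each is within $r$ of a point of $T_0$, which would give $K+1$ distinct points of $T_0$ in $\cN_j$.

\medskip\noindent\textbf{Step 2.}
Let $\mathcal Z$ consist of the $z\in\epsilon^{-2}\mathbb Z^p$ with $\|z\|_1\le C_1k$ and $\|z\|^2\le C_1k/\epsilon^2$, where $C_1$ is a large constant. Then $|\mathcal Z|\le(2p+1)^{C_1\epsilon^2k}$. Put $\tau=\epsilon^4/32$. For $z\in\mathcal Z$ and a set $H$ with $|H|\le\epsilon^2k$, define
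\[F(z,H)=\bigcup\{\cN_j:\ j\in H\cup\supp(z)\ \text{ or }\ |(\Sigma z)_j|>\tau\}.\]
For fixed $\epsilon$ these sets have size $O(k\ell^{1/4})$, and the logarithm of their number is at most $C\epsilon^2k\ell$. By (\ref{scan}), whp
\begin{equation}\label{container}
\|W_{F(z,H)}\|^2\le C\epsilon^2k\quad\text{for all }z\text{ and }H.
\end{equation}
From now on, fix a realization of $W$ with all the properties above, and a set $S$ with $|S|\le k$.

\medskip\noindent\textbf{Step 3.}
Let $u=\Sigma_{SS}^{-1}W_S$, extended by zeros. Then $\|u\|^2\le Ck$, $\|u\|_1\le Ck$ and $Q(S)=u^TW$. Choose $0\le r<\lceil\epsilon^{-2}\rceil$ with $\|u_{T_{r+1}\setminus T_r}\|\le\epsilon\|u\|$. Obtain $u'$ from $u$ by setting the coordinates in $T_{r+1}\setminus T_r$ to zero. For $j$ in a component $B$ of $T_r$, put
\[g_j=\sum_{i\notin B}\Sigma_{ji}u_i'.\]
Every neighbor of $j$ lies in $B$ or in $T_{r+1}\setminus T_r$. So only entries with $|\Sigma_{ji}|\le\eta_n$ contribute to $g_j$. Call $B$ \textit{bad} if $|g_j|>\epsilon$ for some $j\in B\cap S$. We claim that all bad components lie in a single set $F(z,H)$.

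We use random rounding, in the manner of Maurey's empirical method. Round each $u_i'$ independently to one of the two nearest multiples of $\epsilon^{-2}$, so that the result $z$ has mean $u'$. Then $E\|z\|_1=\|u'\|_1$ and $E\|z\|^2\le\|u'\|^2+\|u'\|_1/\epsilon^2$. The sum $\tilde g_j=\sum_{i\notin B}\Sigma_{ji}z_i$ has mean $g_j$, and its centered summands are bounded by $\eta_n/\epsilon^2$. Let $v_j$ be its standard deviation, and suppose that $|g_j|>\epsilon$. If $v_j\le\epsilon^2/4$, Chebyshev's inequality gives $\PP(|\tilde g_j|\le\tau)\le\epsilon^2/4$. If $v_j>\epsilon^2/4$, the Berry--Esseen theorem gives
\[\PP(|\tilde g_j|\le\tau)\le(\tau+2\eta_n/\epsilon^2)/v_j\le\epsilon^2/4 .\]
Let $H=\{j\in S\cap T_r:|g_j|>\epsilon,\ |\tilde g_j|\le\tau\}$. By Markov's inequality, some realization of the rounding has $z\in\mathcal Z$ and $|H|\le\epsilon^2k$.

Now let $B$ be bad, with $j\in B\cap S$ and $|g_j|>\epsilon$. Either $j\in H$, or $B$ meets $\supp(z)$, or $|(\Sigma z)_j|=|\tilde g_j|>\tau$. In each case (\ref{comp}) gives $B\subset F(z,H)$, which proves the claim.

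\medskip\noindent\textbf{Step 4.}
For each component $B$ that meets $S$ and is not bad, let $x^B$ be the restriction of $u$ to $B$. Let $x$ be the sum of these vectors. Outside $T_r$ we have $|W_j|\le\epsilon$, so (\ref{container}) gives
\[|Q(S)-x^TW|\le\epsilon\|u\|_1+\|u\|\,\|W_{F(z,H)}\|\le C\epsilon k .\]
Since $(\Sigma u)_S=W_S$, we also have
\[x^TW=\sum_B(x^B)^T\Sigma x^B+\sum_jx_jg_j+x^T\Sigma(u-u')=\sum_B(x^B)^T\Sigma x^B+O(\epsilon k).\]
Therefore
\[Q(S)\le\sum_B\{2(x^B)^TW-(x^B)^T\Sigma x^B\}+C\epsilon k .\]
Choose one $j\in B\cap S$ for each $B$. By (\ref{comp}), the corresponding summand is at most $Q(\cN_j)$, which is the maximum of $2v^TW-v^T\Sigma v$ over $v$ supported on $\cN_j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{assumption}\label{as2}
(Pilot estimators under the alternative) With $\zeta=\exp(\ell^{2/3})$, whp under $P_\psi$,
\[|\hat S|+n\|\hat\gamma-\gamma_0\|^2+n\|\hat\beta-\beta_0\|^2\le\zeta .\]
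\end{assumption}

\begin{remark}
Under (\ref{alt}), the linear and logistic Lasso estimators have squared error $O_P(|S_0|\log p/n_0)$ when the penalty is a sufficiently large multiple of $\sqrt{\log p/n_0}$ \citep{negahban}. Keeping only the $\lceil\exp(\sqrt\ell)\rceil$ largest coefficients at most doubles the error norm. The resulting estimators satisfy Assumption \ref{as2}.
\end{remark}

\begin{proof}
In both parts $\psi\to0$. We condition on pilot samples in an event of probability tending to one on which Assumption \ref{as2} and the pilot statements below hold. The fitted linear predictors are uniformly consistent over $I_1$, so
\[\hat\sigma_a^2=\bar w+o(1),\qquad\hat\sigma_y^2=\sigma^2+o(1),\qquad\hat\sigma_{\hat wy}^2=\sigma^2Ew^2+o(1).\]
Thus $EU^2\to1$ for each $U$ in (\ref{U}). The functions $a$, $y$ and $U$ are uniformly sub-Gaussian, and all moments of $1/\hat w$ are bounded. The latter fact and the Cauchy--Schwarz inequality give
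\[J:=E(\hat wLL^T)\succeq E(\hat w^2LL^T)\succeq cI.\]
The entries of $\Sigma$ are estimated from $I_1$ with uniform error $O(\sqrt{\ell/n_0})$. Hence non-adjacent pairs have $|\Sigma_{ij}|\le2/\log\ell$, all degrees are at most $4\Lambda^2\log^2\ell$, and $\max_j|\cN_j|=\ell^{o(1)}$. So Lemma \ref{lem3} applies to the graph.

Below, statements hold whp and uniformly over the sets and vectors concerned. Note that $k\sim s$, that $t=o(s)$, and that $\zeta\ell^C=o(t)$.

\medskip\noindent\textbf{Step 1.}
We first represent the scores by Gaussian vectors. Put $S_1=S_0\cup\hat S$, $L^\parallel=E(L|L_{S_1})$ and $L^\perp=L-L^\parallel$. Write their second moment matrices as $\Sigma^\parallel$ and $\Sigma^\perp$. Then $\tr\Sigma^\parallel\le C\zeta$, and $L^\perp$ is centered Gaussian and independent of $(A,Y,L_{S_1})$.

For $f\in\{a,y,\hat wy,U\}$, put $Z(f)=\sqrt N\,\EN(Lf)$. Each such $f$ is a function of $(A,Y,L_{S_1})$, with $E\{E(f|L)^2\}\le C\zeta/n$. Hence $N\|E(Lf)\|^2\le C\zeta$ and $E\|\sqrt N\,\EN(L^\parallel f)\|^2\le C\zeta$. Given all $(A_i,Y_i,L_{iS_1})$, the vector $\sqrt N\,\EN(L^\perp f)$ is $N\{0,(\EN f^2)\Sigma^\perp\}$. Adding and subtracting an independent Gaussian vector, we obtain
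\begin{equation}\label{rep}
Z(f)=(\EN f^2)^{1/2}W+r,\qquad W\sim N(0,\Sigma),\qquad\|r\|^2=O_P(\zeta),
\end{equation}
where $W$ and $r$ depend on $f$. In particular, $\|Z(f)_S\|^2\le Cs\ell$ for $|S|\le k$, and $\|Z(f)_{\hat S}\|^2=O_P(\zeta)$.

\medskip\noindent\textbf{Step 2.}
We show that screening does not stop. Fix $U$, and define $Q$ from its vector $W$ in (\ref{rep}). The truncation in $G_j$ occurs with probability at most $Cpe^{-c\ell^2}$. It is therefore inactive in the sample, and changes moments by less than any power of $1/n$. Since $\var(U|L)\ge c\hat w^2$, we have $\cov(UL)\succeq cI$. So step 1 of screening is passed.

Call $j$ \textit{regular} if $\tr\Sigma^\parallel_{\cN_j\cN_j}\le1/\ell$ and $\|r_{\cN_j}\|^2\le1/\ell$. Only $O_P(\zeta\ell^{5/4})=o_P(t)$ indices are irregular. We have $\cov(UL)=(EU^2)\Sigma^\perp+\cov(UL^\parallel)$, and $\cov(UL^\parallel)\preceq C\Sigma^\parallel$ by the Cauchy--Schwarz inequality. For regular $j$, this gives $\hat\Gamma_j=(\EN U^2)\Sigma_{\cN_j\cN_j}+O(1/\ell)$. As $\max_jQ(\cN_j)\le C\ell$,
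\begin{equation}\label{VQ}
\|V_j\|^2=Q(\cN_j)+O(1)\qquad\text{for regular }j.
\end{equation}

Suppose that $p\ge s^4$. The bound $\PP(\chi^2_d>x)\le\ell^{d/2}e^{-(1-1/\ell)x/2}$, with $d\le\ell^{1/4}$, shows that the expected number of $j$ with $Q(\cN_j)>2\log p-C$ is $o(t)$. So step 3 is passed.

Suppose that $p<s^4$. We have $\lambda^2\sum_j\|\mu_j\|^2\le\zeta\ell^C=o(t)$, so fewer than $t$ indices have $\lambda\|\mu_j\|>1$. For the others, Lemma \ref{lem1} gives $EM_j\le1+\lambda^2\|\mu_j\|^2\le2$. By the same lemma, their sum is at most $p+t+O_P(\ell^2\sqrt p\,e^{\lambda^2/2})$. Step 3 is again passed.

\medskip\noindent\textbf{Step 3.}
Let $\theta\in\Theta$ and $S=\supp(\theta)\cup\hat S$. All but $o(s)$ members of $S$ are regular and not flagged. By (\ref{VQ}) these have $Q(\cN_j)\le2\rho+o(\ell)$, while the others have $Q(\cN_j)\le C\ell$. Lemma \ref{lem3} yields $Q(S)\le2s\rho+o(s\ell)$.

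Write $[f,g]_S=Z(f)_S^T\Sigma_{SS}^{-1}Z(g)_S$. By (\ref{rep}), $0\le[U,U]_S\le2s\rho+o(s\ell)$. If $U^+$ and $U^-$ correspond to the two signs in (\ref{U}), then
\[2[a,f]_S=\hat\sigma_a\hat\sigma_f\big([U^+,U^+]_S-[U^-,U^-]_S\big).\]
Consequently
\begin{equation}\label{key}
|[a,f]_S|\le\hat\sigma_a\hat\sigma_f\,s\rho+o(s\ell),\qquad f\in\{y,\hat wy\}.
\end{equation}

\medskip\noindent\textbf{Step 4.}
We relate the bias terms to (\ref{key}). If all moments of $f$ are bounded, then over $k$-sparse unit vectors $u$,
\begin{equation}\label{rip}
\max_i|f_i|\le n^{c_0/4},\qquad\sup_u|(\EN-E)\{f(u^TL)^2\}|=o(1).
\end{equation}
The first claim follows from Markov's inequality. For the second, truncate $f$ at $n^{c_0/4}$, which changes the expectation by $o(1)$. Bernstein's inequality and a net for each support then bound the supremum by $Cn^{c_0/4}\sqrt{k\ell/N}=o(1)$.

For $\theta\in\cC_\cB$, (\ref{CB}) shows that the vector $m(L;\theta)-\hat m$, which lies in the range of $\Pi_\theta$, is within $o(\sqrt{s\ell})$ of $\Pi_\theta y$. By (\ref{rip}) with $f=1$,
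\begin{equation}\label{biasB}
\sum_i\{m(L_i;\theta)-\hat m_i\}a_i=y^T\Pi_\theta a+o(s\ell)=[a,y]_S+o(s\ell).
\end{equation}

The logistic model needs a Taylor expansion. A union bound shows that every $k\times k$ submatrix of the design has squared norm at most $Ck\ell$. For a $k$-sparse unit vector $u$, fewer than $k$ observations therefore have $|u^TL_i|>\ell$, and their squares sum to at most $Ck\ell$. For $k$-sparse $\delta$ with $\|\delta\|\le n^{-c_0/3}$, it follows that
\[\EN\min(|\delta^TL|^2,|\delta^TL|^3)\le C\|\delta\|^2(\ell\|\delta\|+k\ell/N)=o(n^{-c_0/4}\|\delta\|^2).\]
Put $D_\delta=\pi(L;\hat\gamma+\delta)-\hat\pi$. The minimum in the last display bounds both $(D_\delta-\hat w\delta^TL)^2$ and $|D_\delta-\hat w\delta^TL-\frac12\hat w(1-2\hat\pi)(\delta^TL)^2|$. For $R\in\{y,y/\hat w\}$, we have $E\{\hat w(1-2\hat\pi)R(u^TL)^2\}\to0$ uniformly in $u$, because $E(y|L)\to0$ in mean square. Thus (\ref{rip}) gives
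\begin{equation}\label{taylor}
\EN(D_\delta-\hat w\delta^TL)^2=o(\|\delta\|^2),\qquad\EN\{(D_\delta-\hat w\delta^TL)R\}=o(\|\delta\|^2).
\end{equation}

Now let $\theta\in\cC_\cA$, $\delta=\theta-\hat\gamma$ and $u=\delta/\|\delta\|$. By (\ref{CA}),
\begin{equation}\label{score}
\|Z(a)_S-\sqrt N\,\EN(L_SD_\delta)\|=o(\sqrt{s\ell}).
\end{equation}
The function $x\mapsto\EN(u^TL\,D_{xu})$ is non-decreasing. By (\ref{rip}) and (\ref{taylor}), it is at least $cx$ on $[0,n^{-c_0/3}]$. By (\ref{score}), its value at $\|\delta\|$ is at most $C\sqrt{s\ell/N}=o(n^{-c_0/3})$. Hence $\|\delta\|\le C\sqrt{s\ell/N}$. Now (\ref{rip})--(\ref{score}) give $\sqrt N\delta_S=J_{SS}^{-1}Z(a)_S+o(\sqrt{s\ell})$ and
\[N\,\EN(D_\delta R)=Z(a)_S^TJ_{SS}^{-1}Z(\hat wR)_S+o(s\ell).\]
The weight $\hat w$ depends only on $L_{\hat S}$, and the residuals of the other covariates on $L_{\hat S}$ are independent of $L_{\hat S}$. By block inversion, the bounded matrix $J_{SS}^{-1}-(E\hat w)^{-1}\Sigma_{SS}^{-1}$ vanishes outside its $\hat S\times\hat S$ block. That block contributes $O_P(\zeta)$ by Step 1. Therefore
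\begin{equation}\label{biasA}
N\,\EN(D_\delta R)=[a,\hat wR]_S/\bar w+o(s\ell),\qquad R\in\{y,y/\hat w\}.
\end{equation}

\medskip\noindent\textbf{Step 5.}
We have $\hat v=\sigma^2\bar w+o_P(1)$ and
\[E(ay|L)=\psi w+\{\pi(L;\gamma_0)-\hat\pi\}(\beta_0-\hat\beta)^TL.\]
The last term has $L^2$-norm $O(\zeta/n)$. Hence $T_n$ equals $h\{1+o_P(1)\}$ plus a term that is asymptotically standard normal. Condition \ref{c2} implies $s\ell/\sqrt n=O(1+\kappa_n)$. By (\ref{key}), (\ref{biasB}) and (\ref{biasA}), the contributions of $\cC_\cB$ and $\cC_\cA$ to $\hat b$ are at most
\[\kappa_n+o_P(1+\kappa_n)\qquad\text{and}\qquad\chi_n\kappa_n+o_P(1+\kappa_n),\]
respectively. Since $\chi_n\ge1$ and $c_\alpha$ is continuous and increasing, this proves (b).

For (a), note that $E(w/\hat w)\to1$, so
\[\Big|\sum_ia_iy_i/\hat w_i\Big|=n|\psi|\{1+o(1)\}+O_P(\sqrt n)\ge\{1+\epsilon-o_P(1)\}\sigma s\rho/\sqrt{\bar w}.\]
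If $\theta\in\cC_\cA$, then (\ref{key}) and (\ref{biasA}) give $|N\,\EN(D_\delta y/\hat w)|\le\{1+o(1)\}\sigma s\rho/\sqrt{\bar w}$. The left side of the second inequality in (\ref{CA}) is then at least $c\epsilon\sqrt n\,\kappa_n$. Its right side is $O_P(\omega_n\sqrt n)=o_P(\sqrt n\,\kappa_n)$. So $\cC_\cA$ is empty whp, and $\hat b\le\kappa_n\{1+o_P(1)\}$. As $c_\alpha(b)\le b+c_\alpha(0)$, the test rejects whp.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

We use the paving theorem of \citet{mss}. For each $\eta>0$ there is an integer $r(\eta)$ with the following property: the index set of any symmetric matrix $M$ with zero diagonal can be partitioned into $r(\eta)$ sets $J$, each satisfying $\|M_{JJ}\|\le\eta\|M\|$.

\begin{proof}
Steps 1--3 prove (a), by finding a mixture of null laws whose total variation distance from $P_\psi^n$ tends to zero. In that part, \ref{c2} and $\liminf\kappa_n>0$ imply $\rho\ge c\ell$, and $\psi\to0$. We may assume $\epsilon<1$ and $\psi\ne0$, since $P_0$ is itself a null law.

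\medskip\noindent\textbf{Step 1.}
For $j\notin S_0$, let $\tilde L_j$ be the residual of covariate $j$ on $L_{S_0}$, scaled to have variance one. Under $P_\psi$, the vector $\tilde L$ is $N(0,\Omega)$ with $\|\Omega\|\le\Lambda^2$, and is independent of $(A,Y,L_{S_0})$. Fix a small $\eta>0$. Paving $\Omega-I$ gives a set $J$ with $|J|\ge cp$ and $\|\Omega_{JJ}-I\|\le\eta$. Put
\[a_0=A-\pi(L;\gamma_0),\qquad y_0=Y-\beta_0^TL,\]
\[U=\frac1{\sqrt2}\Big\{\frac{a_0}{\sqrt{\bar w}}+\sign(\psi)\frac{y_0}\sigma\Big\},\qquad q=\frac{2|\psi|\sqrt{\bar w}}\sigma=\frac{2|h|}{\sqrt n}.\]
For $S\subset J$ of size $s'=s-|S_0|$, let $\xi_S=c_S\sum_{j\in S}\tilde L_j$, with $c_S>0$ chosen so that $\var(\xi_S)=q$. Then $c_S^2\le q/\{(1-\eta)s'\}$. Define a law $P^S$ by
\[dP^S/dP_\psi=\exp(U\xi_S-qU^2/2).\]
This leaves the law of $(A,Y,L_{S_0})$ unchanged, and shifts $L$ by $U\cov(L,\xi_S)$. As $\|\cov(L,\xi_S)\|^2\le\Lambda q\to0$, the second moment matrix of $L$ under $P^S$ has norm at most $3\Lambda$.

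Given $L$, the only term involving both $A$ and $Y$ in the log density of $P_\psi$ is $\psi a_0y_0/\sigma^2$. The cross term of $-qU^2/2$ cancels it exactly, so $P^S$ obeys $H_0$. Collecting the terms in $y_0$ shows that under $P^S$,
\[Y|L\sim N\Big(\beta_0^TL+\frac{\sign(\psi)\sigma\xi_S}{\sqrt2(1+q/2)},\ \frac{\sigma^2}{1+q/2}\Big).\]
The mean is linear in the $s$ covariates in $S_0\cup S$, so $P^S\in\cP_\cB$. The conditional log odds of exposure are
\[\gamma_0^TL+\frac{\xi_S}{\sqrt{2\bar w}}-\Big(\frac{\psi^2}{2\sigma^2}+\frac q{4\bar w}\Big)\{1-2\pi(L;\gamma_0)\}.\]
If $\pi(L;\gamma_0)$ is constant, then also $P^S\in\cP_\cA$.

\medskip\noindent\textbf{Step 2.}
Draw $S$ uniformly, and condition on $(A_i,Y_i,L_{iS_0})$ for all $n$ observations. Let $\|U\|^2=\sum_{i=1}^nU_i^2=n\{1+o_P(1)\}$. The statistic
\[\sqrt{1+\eta}\ \Omega_{JJ}^{-1}\sum_{i=1}^nU_i\tilde L_{iJ}/\|U\|\]
is sufficient. It is Gaussian with covariance $(1+\eta)\Omega_{JJ}^{-1}\succeq I$. Its mean is zero under $P_\psi$ and $\mu_S1_S$ under $P^S$, where
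\[\mu_S^2=(1+\eta)\|U\|^2c_S^2\le\frac{1+\eta}{1-\eta}\{1+o_P(1)\}\frac{2\sqrt n|h|}{s'}.\]
For small enough $\eta$, whp all $\mu_S$ are at most $\mu=\sqrt{1-\epsilon/2}\,\nu$. Adding independent noise cannot increase total variation distance. It thus suffices to compare $N(0,I)$ with the uniform mixture of the laws $N(\mu_S1_S,I)$ on $\mathbb R^J$.

\medskip\noindent\textbf{Step 3.}
We use the truncated second moment method of \citet{ingster}, allowing the amplitude to depend on $S$. Let $\tau=\sqrt{2\log p}$ if $p\ge s^4$, and $\tau=\infty$ otherwise. For $X\sim N(0,I)$, let $\mathcal L$ be the average over $S$ of
\[\prod_{j\in S}\exp(\mu_SX_j-\mu_S^2/2)1\{X_j\le\tau\}.\]
Since $\tau-\mu\ge\sqrt{2\log s}$, we have $E\mathcal L\ge1-s\bar\Phi(\sqrt{2\log s})\to1$.

In $E\mathcal L^2$, consider a pair $S,S'$. An index in exactly one of the two sets contributes a factor of at most 1. An index in both contributes
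\[e^{\mu_S\mu_{S'}}\Phi(\tau-\mu_S-\mu_{S'})\le\exp\Big\{f\Big(\frac{\mu_S+\mu_{S'}}2\Big)\Big\},\qquad f(z)=z^2-\tfrac12(2z-\tau)_+^2 .\]
In both regimes, (\ref{rho}) gives $f(\nu)=\log(p/s^2)$. The derivative $f'(z)=2\min(z,\tau-z)$ is non-negative on $[0,\nu]$, and at least $c\sqrt\ell$ on $[\mu,\nu]$. The factor is therefore at most $K=e^{f(\mu)}\le e^{-c\ell}p/s^2$. The hypergeometric variable $|S\cap S'|$ is dominated in convex order by the corresponding binomial, so
\[E\mathcal L^2\le EK^{|S\cap S'|}\le\exp(s^2K/|J|)\to1 .\]
Thus $\mathcal L\to1$ in mean. The likelihood ratio of the mixture is at least $\mathcal L$ and has mean one, so it also tends to 1 in mean. This proves (a).

\medskip\noindent\textbf{Step 4.}
For (b) we may take $h\ne0$. Choose $0<b<\kappa\wedge|h|$, or $b=0$ if $\kappa=0$. By (a), or by validity at $P_0$, the test has asymptotic level $\alpha$ at the standardized effects $\pm b$. For fixed $g$, the log likelihood ratio of standardized effect $g$ against 0 is $gZ_n-g^2/2+o_P(1)$, where
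\[Z_n=\sum_{i=1}^na_{0i}y_{0i}/(\sigma\sqrt{n\bar w})\]
converges in law to $N(g,1)$ at effect $g$. Apply the Neyman--Pearson lemma to the equal mixtures over $\pm b$ and over $\pm h$. Their likelihood ratio is asymptotically proportional to $\cosh(hZ_n)/\cosh(bZ_n)$, which is strictly increasing in $|Z_n|$. The average power therefore has upper limit at most $\PP\{|Z+h|>c_\alpha(b)\}$. Letting $b$ increase to $\kappa\wedge|h|$ completes the proof.
\end{proof}

\end{document}
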